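\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{discussion}{Discussion}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\wmin}{w_{\min}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Optimal Packet Scheduling for Quickest Change Detection over a Lossy Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless condition monitoring, measurements wait in a queue before crossing a lossy link to a decision maker (DM) that performs quickest change detection (QCD). We ask in which order they should be sent. For homogeneous sensors we prove a comparison theorem. One delivery pattern can match every false alarm distribution of another, with a stochastically earlier alarm for every change point, if and only if it has always delivered at least as many measurements newer than each past time. Hence last-come-first-served (LCFS) service is exactly optimal in the Bayesian and Pollak formulations, at every false alarm level and for all arrival and loss processes, even against schedulers that use the data received by the DM. A conjecture of Chaythanya et al.\ asserts such an ordering for the CUSUM rule with a common threshold. We show that it fails in that form, and that it holds once the stopping rule is transformed along with the discipline. For heterogeneous sensors we measure delay by the information that a scheduler knowing the change point could have delivered before the alarm, and take the worst case over arrivals and losses. At mean time to false alarm $\gamma\to\infty$, the optimal delay with data feedback is asymptotic to $\log\gamma$. Without such feedback, a simple policy achieves $e\log\gamma$ for every set of sensors, and the constant $e$ is the best possible.
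\end{abstract}

\section{Introduction}

Predictive maintenance depends on noticing a fault soon after it begins. When the sensors are wireless, lost packets must be sent again and measurements accumulate at the transmitter. At each transmission opportunity some queued measurement has to be chosen. A recent one is more likely to have been taken after the fault. An older one may come from a better sensor, or may confirm a suspicion raised by data that the decision maker (DM) already holds.

Chaythanya, Baba, Kumar, Chattopadhyay and Sundaresan \cite{source} formulated quickest change detection (QCD) with such a queue, and left two scheduling questions open. For a single sensor, they conjectured that last-come-first-served (LCFS) service gives the stochastically earliest alarm. For heterogeneous sensors, they proposed two heuristics that weigh freshness against information content, and asked for provably optimal policies. We address both questions.

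We first consider homogeneous sensors, without asymptotics. Let $N(s,t)$ be the number of measurements generated after slot $s$ and delivered by slot $t$. We show that one delivery pattern is at least as good as another for change detection exactly when its array $N$ is at least as large. Since LCFS maximizes every entry of the array, it is optimal, and feedback from the DM cannot improve on it.

We then consider heterogeneous sensors. Here the best packet to send depends on the unknown change point, and feedback does help. We show that its worst-case value is exactly a factor $e$ in a normalized detection delay.

\subsection{Related Literature}

The Bayesian formulation of QCD is due to Shiryaev \cite{shiryaev}, and the minimax formulations to Lorden \cite{lorden} and Pollak \cite{pollak}. For independent observations received in order, Page's CUSUM rule \cite{page} is exactly optimal under Lorden's criterion \cite{moustakides86}. Lai \cite{lai} developed the asymptotic theory for general processes, and our lower bounds use his change-of-measure argument. Network delays were studied in a Bayesian setting in \cite{karumbu}. The closest work is \cite{source}. Its Proposition~1 compares the CUSUM statistics of different disciplines at one fixed slot, under a likelihood ratio ordering. Such a comparison does not order the stopping times.

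Bedewy, Sun and Shroff \cite{bedewy} proved that preemptively serving the newest packet minimizes the age of information under exponential service. Age has been related to the detection of status changes \cite{feng} and to remote inference \cite{shisher}. It describes only the newest delivered packet, whereas a detector combines many noisy ones. Our queueing argument is of the same sample-path type as in \cite{bedewy}. The new step is the passage from packet counts to stopping rules.

That step belongs to the comparison of experiments, begun by Blackwell \cite{blackwell} and extended to dynamic problems in \cite{greenshtein,renou}. The orders in those works rest on simulating one experiment from another. They do not apply here, because a new sample cannot reveal whether an older one was taken after the change. As in Lehmann \cite{lehmann}, we obtain a comparison by restricting attention to monotone decision problems. Our tools are Steiner-type rearrangement and polarization \cite{brock}, and the transposition inequality for ordered densities \cite{hollander}. For permutations, our counting condition is the Bruhat order \cite[Ch.~2]{bjorner}.

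Controlled sensing for QCD is studied in \cite{gopalan,xu,veeravalli}, building on Chernoff \cite{chernoff}. In those models every observation taken after the change reflects the post-change regime. In a queue, the most informative packets may all be stale. The constant $e$ is also the optimal randomized ratio for online bidding \cite{chrobak}, and our lower bound uses a similar average over geometric scales.

\subsection*{Our Contributions}

\begin{enumerate}
\item In Section~\ref{sec:compare} we give a necessary and sufficient condition for one delivery pattern to dominate another, for all stopping rules and all change points (Theorem~\ref{thm:compare}).
\item In Section~\ref{sec:lcfs} we deduce the exact optimality of LCFS, on one link and on a tree of links (Theorem~\ref{thm:lcfs}). For Lorden's criterion we obtain the comparison for monotone stopping rules and fixed disciplines. We also disprove \cite[Conjecture~1]{source} as literally stated.
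\item In Section~\ref{sec:hetero} we give scheduling policies for heterogeneous sensors, with and without feedback, together with lower bounds showing that their constants $1$ and $e$ are sharp (Theorem~\ref{thm:hetero}).
\end{enumerate}

\section{Homogeneous Sensors: System Model and Notation}\label{sec:model}

Time is divided into slots $t=1,2,\ldots$, and finitely many measurements are generated in each slot. A measurement generated in slot $s$ has \emph{stamp} $s$ and can be transmitted from slot $s+1$ onwards. The \emph{network path} $\omega=(\omega_1,\omega_2,\ldots)$ records the arrivals and the link outcomes in each slot. Each $\omega_t$ takes countably many values, and we write $\omega^t=(\omega_1,\ldots,\omega_t)$.

The change point is $\nu\in\{0,1,\ldots,\infty\}$, with law $\PP_\nu$ and expectation $\EE_\nu$. Given $\omega$, the measurements are independent. One with stamp $s$ has density $f_0$ if $s\le\nu$ and $f_1$ if $s>\nu$. These are distinct laws on a standard Borel space, and $f_1$ is absolutely continuous with respect to $f_0$. The law of $\omega$ is arbitrary and may depend on $\nu$. This includes the model of \cite{source}, in which sampling is Bernoulli with rate $r$ and the success probability of the link changes from $p_0$ to $p_1$.

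\begin{assumption}\label{as:path}
The DM knows $\omega^t$ at the end of slot $t$.
\end{assumption}

\begin{assumption}\label{as:blind}
Scheduling does not depend on the values of undelivered measurements.
\end{assumption}

Assumption~\ref{as:path} is relaxed in Discussion~\ref{disc:seq}. Without Assumption~\ref{as:blind}, the transmitter could run the detector itself.

\begin{itemize}
\item A \emph{delivery scheme} $S$ hands the DM, in each slot $t$, a set of previously undelivered measurements with stamps less than $t$. The set may depend on $\omega^t$, on the values received earlier, and on an independent random seed known to the DM. The scheme is \emph{fixed} if the set depends on $\omega^t$ alone.
\item $N_S(s,t)$, for $s\ge0$, is the number of measurements with stamp greater than $s$ that $S$ delivers by the end of slot $t$.
\item A \emph{stopping rule} for $S$ is a time $T\in\{1,2,\ldots,\infty\}$ such that $\{T\le t\}$ is determined by $\omega^t$, the seed and the measurements delivered by slot $t$.
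\end{itemize}
All maps are Borel, and logarithms are natural.

\begin{definition}
$S'$ \emph{dominates} $S$ if for every stopping rule $T$ for $S$ there is a stopping rule $T'$ for $S'$ such that, for all $\omega$ and $t$,
\begin{align}
\PP_\infty(T'\le t\mid\omega)&=\PP_\infty(T\le t\mid\omega),\label{eq:null}\\
\PP_\nu(T'\le t\mid\omega)&\ge\PP_\nu(T\le t\mid\omega)\qquad\text{for every }\nu.\label{eq:alt}
\end{align}
\end{definition}

The same $T'$ must work for all change points, and it cannot use the future of $\omega$.

\section{Homogeneous Sensors: Comparison of Delivery Schemes}\label{sec:compare}

\begin{theorem}[Comparison theorem]\label{thm:compare}
Let $S'$ be a fixed scheme and $S$ any scheme. Suppose that in every realization
\begin{equation}\label{eq:profile}
N_S(s,t)\le N_{S'}(s,t)\qquad\text{for all }s,t.
\end{equation}
Then $S'$ dominates $S$. If $S$ is also fixed, then \eqref{eq:profile} is necessary for $S'$ to dominate $S$.
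\end{theorem}

In particular, the order between fixed schemes does not depend on $f_0$ and $f_1$. The proof rests on two lemmas.

\subsection{Reduction to the unit interval}

Write $\UU=(0,1)$, and $|A|$ for the Lebesgue measure of $A\subset\UU^n$.

\begin{lemma}\label{lem:uniform}
It suffices to prove the first part of Theorem~\ref{thm:compare} when $f_0$ is uniform on $\UU$ and $f_1$ is a nondecreasing density $g$ on $\UU$.
\end{lemma}
\begin{proof}
For a measurement $X$, let $\Lambda=f_1(X)/f_0(X)$. Let $F$ be the distribution function of $\Lambda$ under $f_0$, and $g$ its quantile function. With $V$ an independent uniform variable, put $U=F(\Lambda-)+V\{F(\Lambda)-F(\Lambda-)\}$. Under $f_0$, $U$ is uniform and $\Lambda=g(U)$ almost surely. The likelihood ratio of $(X,V)$ is therefore $g(U)$. So $U$ has density $g$ under $f_1$, and the conditional law of $X$ given $U$ is the same under both hypotheses. Using its seed, the DM can convert either kind of measurement into the other on receipt.
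\end{proof}

\subsection{Transferring an alarm set}

A family $(g_s)_{s\ge0}$ of densities on $\UU$ is \emph{ordered} if
\begin{equation}\label{eq:tp2}
g_s(x)g_{s'}(y)\ge g_s(y)g_{s'}(x)\qquad\text{whenever }s\le s',\ x\le y.
\end{equation}
This likelihood ratio order implies the stochastic order. The family is \emph{admissible} if, in addition, each $g_s$ is nondecreasing. A change at $\nu$ gives the admissible family $g_s=1$ for $s\le\nu$ and $g_s=g$ for $s>\nu$.

A \emph{stamp rule} of length $n$ is a list $\sigma=(\sigma_1,\ldots,\sigma_n)$ in which $\sigma_k$ is a function of $(u_1,\ldots,u_{k-1})\in\UU^{k-1}$ with values in $\{0,1,\ldots\}$. Let $P_\sigma$ be the law on $\UU^n$ with density $\prod_k g_{\sigma_k}(u_k)$. It describes measurements listed in order of reception. For a constant stamp rule $\tau$, write $\sigma\preceq\tau$ if
\[
\#\{i\le k:\sigma_i>s\}\le\#\{i\le k:\tau_i>s\}\qquad\text{for all }k\le n,\text{ all }s\text{ and all }u.
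\]
A set $A\subset\UU^n$ is \emph{increasing} if $u\in A$ and $u'\ge u$ coordinatewise imply $u'\in A$.

\begin{lemma}[Transfer lemma]\label{lem:transfer}
To every pair $\sigma\preceq\tau$ of length $n$ one can assign a map $\Phi=\Phi_{\sigma,\tau}$, from Borel subsets of $\UU^n$ to increasing Borel subsets of $\UU^n$, with the following properties.
\begin{enumerate}
\item[(a)] $\Phi$ preserves inclusion and Lebesgue measure.
\item[(b)] $P_\tau(\Phi(A))\ge P_\sigma(A)$ for every admissible family.
\item[(c)] For $A\subset\UU^{n-1}$ we have $\Phi_{\sigma,\tau}(A\times\UU)=\Phi_{\sigma^-,\tau^-}(A)\times\UU$, where $\sigma^-,\tau^-$ omit the last entry.
\item[(d)] If $\sigma$ is constant and $A$ is increasing, the inequality in (b) holds for every ordered family.
\end{enumerate}
If $A,\sigma,\tau$ depend on a parameter in a jointly Borel way, so does $\Phi_{\sigma,\tau}(A)$.
\end{lemma}
\begin{proof}[Proof sketch]
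We condition on the first measurement and transfer the rest by induction. We then rearrange in the first coordinate, and move the stamp $\tau_1$ to the front by polarizations. A polarization leaves an increasing set unchanged if the set does not depend on the later of the two coordinates. This gives (c), the property that will make the new rule causal. The full proof is in Appendix~\ref{app:transfer}.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:compare}]
After both schemes are padded with simulated pre-change measurements, \eqref{eq:profile} gives $\sigma\preceq\tau$. We apply $\Phi$ to each event $\{T\le t\}$. By (a) and (c) the images are nested, so they define a stopping rule. Necessity follows from the Neyman--Pearson lemma. See Appendix~\ref{app:compare}.
\end{proof}

\section{The Optimal Transmission Queue Discipline}\label{sec:lcfs}

Suppose the measurements enter a queue whose link can deliver $c_t$ packets in slot $t$, with $c_t$ determined by $\omega^t$. A lossy link with retransmissions has $c_t\in\{0,1\}$. More generally, the queues may form a finite tree directed towards the DM, with a packet crossing at most one link per slot. By LCFS we mean that every link sends as many packets as it can, largest stamps first. A competing discipline may idle, drop packets, randomize, and use all the values received by the DM.

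\subsection{Exact optimality of LCFS}

\begin{theorem}[Optimality of LCFS]\label{thm:lcfs}
LCFS dominates every discipline. Hence, for every discipline and every stopping rule $T$ for it, there is a stopping rule $T'$ for LCFS such that $T'$ and $T$ have the same law under $\PP_\infty$ and, for every finite $\nu$,
\[
\PP_\nu(T'\le\nu)=\PP_\nu(T\le\nu),\qquad T'\le_{st}T\ \text{ under }\PP_\nu .
\]
The rule $T'$ does not depend on the law of the network path.
\end{theorem}
\begin{proof}
Consider one link and fix $s$. Let $a(t)$ be the number of packets with stamp greater than $s$ that reach its queue before slot $t$, and $n(t)$ the number of these that cross the link by slot $t$. Under any discipline,
\[
n(t)\le\min\{n(t-1)+c_t,\ a(t)\}.
\]
LCFS gives these packets priority over all others, so it attains equality. The right side is nondecreasing in $n(t-1)$ and $a(t)$. Induction on $t$, for all links together, shows that LCFS maximizes $n(t)$ on every link. This proves \eqref{eq:profile}, and Theorem~\ref{thm:compare} applies. Everything delivered by slot $\nu$ is pre-change, so \eqref{eq:null} gives equality in \eqref{eq:alt} for $t\le\nu$. Now average over $\omega$.
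\end{proof}

\begin{discussion}
The rule $T'$ has the same average run length to false alarm (ARL2FA) as $T$, and its conditional delay $\EE_\nu[T'-\nu\mid T'>\nu]$ is no larger for any $\nu$. Thus LCFS is exactly optimal for Pollak's criterion. For any prior on $\nu$, the false alarm probability is unchanged and every nondecreasing delay cost is no larger in expectation. Thus LCFS is also exactly optimal in the Bayesian problem. The converse in Theorem~\ref{thm:compare} shows that minimizing age is not enough for dominance, since age records only whether $N(s,t)\ge1$.
\end{discussion}

\begin{discussion}\label{disc:seq}
In the single sensor model of \cite{source}, the DM sees sequence numbers and link outcomes (idle, failed or successful), but not sampling times. Take sequence numbers as stamps. Let $\omega_t$ be the link outcome together with, in a successful slot, the number of samples generated before that slot. This path is common to all non-idling disciplines without drops. Under LCFS the DM knows it, since that number is the largest sequence number received so far. The proof of Theorem~\ref{thm:compare} applies after conditioning on $\omega$ and on the number of pre-change samples, which takes the place of $\nu$. So Theorem~\ref{thm:lcfs} holds against every such discipline that is a delivery scheme for this path, including first-come-first-served (FCFS) and random order.
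\end{discussion}

Call $T$ \emph{monotone} if, for each path and seed, $\{T\le t\}$ is an increasing set in the likelihood ratios of the delivered measurements. The CUSUM, Shiryaev and Shiryaev--Roberts rules are monotone. Let $\mathcal H_\nu$ be generated by $\omega^\nu$ and all measurements with stamp at most $\nu$, delivered or not.

\begin{proposition}[Lorden's criterion]\label{prop:lorden}
Suppose $S$ and $S'$ are fixed schemes satisfying \eqref{eq:profile}, and $T$ is monotone. Then $T'$ can be chosen to satisfy \eqref{eq:null}, \eqref{eq:alt} and, for every finite $\nu$,
\[
\esssup\EE_\nu[(T'-\nu)^+\mid\mathcal H_\nu]\le\esssup\EE_\nu[(T-\nu)^+\mid\mathcal H_\nu].
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lorden}.
\end{proof}

\subsection{CUSUM with a common threshold}

When $p_0=p_1$, the CUSUM rule of \cite[Sec.~IV]{source} sorts the delivered measurements by stamp. It stops once the log-likelihood ratios in some suffix of this list sum to more than $h$. Let $T^F$ and $T^L$ be this rule under FCFS and LCFS. Conjecture~1 of \cite{source} asserts that $T^L\le_{st}T^F$ for a common $h$.

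\begin{proposition}\label{prop:conj}
Take Bernoulli sampling with $0<r<p_0=p_1=p<1$ and an initially empty queue. Let $f_0=\mathcal N(0,1)$, $f_1=\mathcal N(\mu,1)$ and $h=\mu$. For all small $\mu>0$ and every $\nu\le\infty$, we have $\PP_\nu(T^L\le4)<\PP_\nu(T^F\le4)$.
\end{proposition}
\begin{proof}
At most three samples can be delivered by slot~4. Their log-likelihood ratios, divided by $\mu$, have laws $\mathcal N(\pm\mu/2,1)$. As $\mu\to0$ they converge in total variation, uniformly in $\nu$, to independent standard normal variables $Z_1,Z_2,Z_3$. We may therefore compute with these.

LCFS delivers an older sample after a newer one by slot~4 only in the following case. Samples arrive in slots 1 and 2 but not in slot 3, and the link fails in slot 2 and succeeds in slots 3 and 4. On all other paths the two disciplines deliver in increasing order and in the same slots, so their limiting alarm probabilities agree. In the exceptional case, LCFS has stopped if and only if $\max(Z_2,Z_1+Z_2)>1$. FCFS has stopped if and only if this happens or $Z_1>1$. Hence
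\[
\PP_\nu(T^F\le4)-\PP_\nu(T^L\le4)\to r^2(1-r)p^2(1-p)\Pr(Z_1>1,\ Z_1+Z_2\le1)>0.\qedhere
\]
\end{proof}

The case $\nu=1$ refutes the conjecture. The case $\nu=\infty$ gives the reason: a common threshold does not produce a common false alarm law. The transformation $T\mapsto T'$ in Theorem~\ref{thm:lcfs} preserves that law and yields the conjectured ordering.

\section{Heterogeneous Sensors}\label{sec:hetero}

Now $L$ sensors share one link with $c_t\in\{0,1\}$, and each generates at most one packet per slot. A slot with $c_t=1$ is \emph{up}. Sensor $i$ has densities $f_{0,i}$ and $f_{1,i}$. Its log-likelihood ratio has mean $w_i\in(0,\infty)$ and finite variance under $f_{1,i}$. We call the Kullback--Leibler divergence $w_i$ the \emph{weight} of its packets, and write $\wmin$ and $\wmax$ for the extreme weights. As in \cite[Sec.~VI]{source}, the link does not depend on the change. The path $\omega$ is now an arbitrary deterministic sequence.

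An \emph{open-loop} policy selects a packet using past arrivals, past link outcomes and a seed. The policies of \cite{source} are of this kind. A \emph{feedback} policy may also use the values received by the DM.

Let $W(s,t)$ and $\ell(s,t)$ be the total weight and the total log-likelihood ratio of the packets with stamp greater than $s$ delivered by slot $t$. Let $W^*(s,t)$ be the maximum of $W(s,t)$ over all schedules on the path $\omega$. It is what an oracle that knows $s$, $t$ and $\omega$ can deliver. All three vanish for $t\le s$, and $W,W^*$ are defined at $t=\infty$ by monotone limits.

An outage of arbitrary length delays every procedure, so we measure time by the oracle's information. The \emph{information delay} of a policy and a stopping rule is
\[
D=\sup_\omega\ \sup_{0\le\nu<\infty}\ \esssup\EE_\nu[W^*(\nu,T)\mid\mathcal F_\nu],
\]
where $\mathcal F_\nu$ is generated by the receptions and stopping decisions up to slot $\nu$. On a path where the oracle delivers information at a constant rate, $W^*(\nu,T)$ is essentially that rate times the usual delay. Moustakides \cite{moustakides04} used a Kullback--Leibler clock in a similar way. Let $D_{\rm fb}(\gamma)$ and $D_{\rm ol}(\gamma)$ be the infima of $D$ over feedback and open-loop policies, respectively, and over stopping rules with $\EE_\infty[T]\ge\gamma$ on every path.

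\begin{theorem}[The value of feedback]\label{thm:hetero}
As $\gamma\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] For every set of sensors, $D_{\rm fb}(\gamma)=(1+o(1))\log\gamma$.
\item[(b)] For every set of sensors, $D_{\rm ol}(\gamma)\le(e+o(1))\log\gamma$.
\item[(c)] If the weights are $1,q,\ldots,q^{L-1}$ with $q>1$, then
\[
D_{\rm ol}(\gamma)\ge\Big(\frac{eL\log q}{L(q-1)+1}-o(1)\Big)\log\gamma .
\]
\end{enumerate}
\end{theorem}

With $q=1+L^{-1/2}$, the constant in (c) tends to $e$ as $L\to\infty$. Gaussian sensors realize any weights, so no smaller constant can replace $e$ in (b). We prove the theorem in the next four subsections. Throughout, $h=\log\gamma>\wmax$.

\subsection{The detector}

Both upper bounds use the CUSUM rule $T_h=\min\{t:\max_{0\le s<t}\ell(s,t)\ge h\}$.

\begin{lemma}\label{lem:cusum}
Under every policy and on every path, $\EE_\infty[T_h]\ge e^h$. For each $\epsilon>0$ there is $\theta>0$, depending only on $\epsilon$ and the sensors, such that
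\[
\PP_\nu\big(W(\nu,T_h)>\wmax+(1+\epsilon)(h+x)\mid\mathcal F_\nu\big)\le e^{-\theta x},\qquad x\ge0 .
\]
\end{lemma}
\begin{proof}
Put $R_t=\sum_{s=0}^{t-1}e^{\ell(s,t)}$. Under $\PP_\infty$, $R_t-t$ is a martingale. Hence $\EE_\infty[T_h\wedge n]=\EE_\infty[R_{T_h\wedge n}]\ge e^h\PP_\infty(T_h\le n)$. If $T_h$ is almost surely finite, let $n\to\infty$; otherwise its mean is infinite.

Let $Z$ be the log-likelihood ratio of a post-change packet of sensor $i$. The convex function $\EE[e^{-\theta Z}]$ is finite on $[0,1]$ and has right derivative $-w_i$ at $0$. Choose $\theta>0$ so that it is at most $e^{-\theta w_i/(1+\epsilon)}$ for all $i$. Then $\exp\{\theta W(\nu,t)/(1+\epsilon)-\theta\ell(\nu,t)\}$, $t\ge\nu$, is a $\PP_\nu$-supermartingale starting at $1$. On the event in the lemma, some $t$ with $\nu<t<T_h$ has $W(\nu,t)>(1+\epsilon)(h+x)$ and $\ell(\nu,t)<h$. The supermartingale then exceeds $e^{\theta x}$, and Ville's inequality applies.
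\end{proof}

\subsection{The bounded-overtaking policy}

This open-loop policy prefers heavy packets, but limits how often old packets may pass newer ones. At the start of slot $t$, define for each $0\le s<t$:
\begin{itemize}
\item $M_s(t)$, the largest weight of a queued packet with stamp greater than $s$, or $0$ if there is none;
\item $B_s(t)$, the number of packets with stamp at most $s$ delivered in slots $s+1,\ldots,t-1$.
\end{itemize}
Call $s$ \emph{closed} if $(B_s(t)+1)M_s(t)>h$. Let $s^*$ be the largest closed $s$, or $0$ if none is closed. The policy transmits the heaviest queued packet with stamp greater than $s^*$, taking the newest in case of a tie. It never idles on a nonempty queue, and for equal weights it is LCFS.

\begin{proposition}\label{prop:overtake}
Under the bounded-overtaking policy, on every path and for all $s<t$,
\[
W^*(s,t)\le h\exp\Big(\frac{W(s,t)}{h-\wmax}\Big).
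\]
\end{proposition}
\begin{proof}[Proof sketch]
We bound the oracle's total by giving each up slot a price. The slots that the policy spends on stamps at most $s$ have total price at most $h$. A slot that delivers a newer packet of weight $w$ costs at most about $we^{W/h}$, and these terms telescope. See Appendix~\ref{app:overtake}.
\end{proof}

Proposition~\ref{prop:overtake} and Lemma~\ref{lem:cusum} give, for large $h$,
\[
D\le h\exp\Big(\frac{\wmax+(1+\epsilon)h}{h-\wmax}\Big)\Big(1-\frac1{\theta(h-\wmax)}\Big)^{-1}=(e^{1+\epsilon}+o(1))h .
\]
Since $\epsilon$ is arbitrary, this proves Theorem~\ref{thm:hetero}(b).

\subsection{The probing policy}

Let $m=\lceil h^{1/2}\rceil$ and $k=\lceil h^{1/4}\rceil$. Divide time into consecutive \emph{epochs}, each ending with its $(m+Lk)$th up slot. At the start of an epoch, every sensor with at least $m+k$ queued packets sets aside its newest $m+k$ as a \emph{batch}. The oldest $k$ packets of the batch are its \emph{probes}.

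The first $Lk$ up slots carry the probes. A batch \emph{passes} if the log-likelihood ratios of its probes have a positive sum. The remaining $m$ up slots carry the rest of a heaviest passing batch. Empty packets are sent whenever these rules specify nothing.

\begin{proposition}\label{prop:probe}
The probing policy with the rule $T_h$ has $D\le(1+o(1))h$.
\end{proposition}
\begin{proof}[Proof sketch]
If any probe is post-change, so are the $m$ newer packets of its batch. A sensor with a large post-change backlog is therefore rarely passed over for a lighter one or for stale data. See Appendix~\ref{app:probe}.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{lem:lower}
Fix $\epsilon\in(0,1)$, and let $H=O(h)$ be a positive integer. For any path, policy and stopping rule with $\EE_\infty[T]\ge\gamma$, there is a multiple $t_0\ge0$ of $H$ such that $E=\{T>t_0\}$ has positive probability and
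\[
\PP_\nu\big(T\le t_0+H,\ W(\nu,T)\le(1-\epsilon)h\mid E\big)=o(1)\qquad\text{for }t_0\le\nu<t_0+H .
\]
The $o(1)$ term is uniform in $\nu$, the path, the policy and the rule.
\end{lemma}
\begin{proof}
We follow Lai \cite{lai}. Some multiple $t_0$ satisfies $\PP_\infty(T\le t_0+H\mid T>t_0)\le H/\gamma$. Otherwise $\EE_\infty[T]<H\sum_{j\ge0}(1-H/\gamma)^j=\gamma$. The likelihood ratio of the observations up to slot $t$ is $e^{\ell(\nu,t)}$, and $\PP_\nu(E)=\PP_\infty(E)$. Therefore
\[
\PP_\nu\big(T\le t_0+H,\ \ell(\nu,T)\le(1-\epsilon/2)h\mid E\big)\le He^{-\epsilon h/2}.
\]
Under $\PP_\nu(\cdot\mid E)$, the process $\ell(\nu,t)-W(\nu,t)$ is a martingale whose increments have bounded variance. By the maximal inequality, it exceeds $\epsilon h/2$ by slot $t_0+H$ with probability $O(H/h^2)$. Add the two bounds.
\end{proof}

Apply the lemma to the path on which the link is always up and only one sensor, of weight $w$, samples, doing so in every slot. Take $H=\lceil h/w\rceil+1$ and $\nu=t_0$. Then $W^*(\nu,t_0+H)\ge h$, and $W^*\ge W$ always. So $W^*(\nu,T)\ge(1-\epsilon)h$ with probability $1-o(1)$ given $E\in\mathcal F_\nu$. Together with Proposition~\ref{prop:probe}, this proves Theorem~\ref{thm:hetero}(a).

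For part (c) we use an outage during which the sensors report in decreasing order of weight. Each candidate change point then calls for a different sensor. The proof is in Appendix~\ref{app:lower}. It holds even for randomized policies that know the path in advance.

\section{Discussion}

The heuristics of \cite{source} have no guarantee that is uniform over sets of sensors. Put $n=\lceil h/\wmin\rceil$ and repeat the following pattern. During an outage, the best sensor generates $n$ packets and then the worst sensor generates $2n$. After that come $3n$ up slots without arrivals. For large $h$, LCFS, a fixed look-back window and a fixed discount factor all spend the first $n$ up slots on the worst sensor. Lemma~\ref{lem:lower} with $\nu=t_0$ then gives $D\ge(\wmax/\wmin-o(1))\log\gamma$, whatever the stopping rule.

For the five Gaussian sensors simulated in \cite{source}, this ratio is $(2/0.7)^2\approx8.2$. The bounded-overtaking policy guarantees $e\approx2.72$ using only stamps, weights, acknowledgments and the threshold $h$. Both figures are worst cases over paths, and the policies may be much closer on a lightly loaded memoryless link.

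\section{Conclusion}

For homogeneous sensors, the counts $N(s,t)$ decide whether one delivery pattern dominates another for change detection. It follows that LCFS is exactly optimal and that data feedback to the scheduler has no value in the Bayesian and Pollak problems. For heterogeneous sensors, feedback attains the oracle's information delay to first order, and doing without it costs a factor of exactly $e$ in the worst case.

Two questions remain. Under Lorden's criterion we have compared only monotone rules and fixed schemes, and we do not know whether LCFS is exactly optimal among all procedures. We have also not determined the best open-loop constant for each individual set of weights.

\appendices

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Fix $2\le b\le n$. Let a bar denote the interchange of coordinates $1$ and $b$, applied to points, sets or constant stamp rules. The \emph{polarization} of $C\subset\UU^n$ is
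\[
\Pi_bC=(C\cap\bar C)\cup\big((C\cup\bar C)\cap\{u_1>u_b\}\big).
\]

\begin{lemma}\label{lem:polar}
$\Pi_b$ preserves inclusion and Lebesgue measure. Moreover:
\begin{enumerate}
\item[(i)] If $\eta$ is a constant stamp rule with $\eta_1\ge\eta_b$, then $P_\eta(\Pi_bC)\ge P_{\bar\eta}(C)$ for every ordered family.
\item[(ii)] If $C$ is increasing, so is $\Pi_bC$.
\item[(iii)] If $C$ is increasing and does not depend on coordinate $b$, then $\Pi_bC=C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Preservation of inclusion is clear from the formula, and $\Pi_bC$ agrees with $C$ on $\{u_1=u_b\}$. Consider a pair $\{u,\bar u\}$ with $u_1>u_b$. If $C$ contains both points or neither, the same is true of $\Pi_bC$. If $C$ contains exactly one, then $\Pi_bC$ contains exactly $u$. So measure is preserved.

(i) Let $p$ be the density of $P_\eta$. The density of $P_{\bar\eta}$ at $u$ is $p(\bar u)$, and \eqref{eq:tp2} gives $p(u)\ge p(\bar u)$ when $u_1>u_b$. Each pair therefore contributes at least as much to $P_\eta(\Pi_bC)$ as to $P_{\bar\eta}(C)$.

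(ii) Let $u\in\Pi_bC$ and $u'\ge u$. Both $C\cap\bar C$ and $C\cup\bar C$ are increasing, so the only case to check is $u_1>u_b$ and $u'_1\le u'_b$. Then $u'\ge u$ and $u'\ge\bar u$. One of $u,\bar u$ lies in $C$ and the other in $\bar C$, so $u'\in C\cap\bar C$.

(iii) For $u_1>u_b$, the hypothesis shows that $\bar u\in C$ implies $u\in C$. Hence no pair is altered.
\end{proof}

We construct $\Phi$ by induction on $n$. For $n=0$ the space is a single point and $\Phi$ is the identity. Let $n\ge1$ and put $a=\sigma_1$, so that $a\le\tau_1$.

\emph{The residual stamps.} Define
\[
v_k=\min\{\tau_i:i\le k,\ \tau_i\ge a\},\qquad 1\le k\le n .
\]
Call $b\ge2$ a \emph{swap position} if $v_b<v_{b-1}$, in which case $\tau_b=v_b$. Put $\rho_b=v_{b-1}$ at swap positions and $\rho_b=\tau_b$ otherwise, and let $\rho=(\rho_2,\ldots,\rho_n)$. By induction on $k$, the multiset $\{\rho_2,\ldots,\rho_k\}$ is $\{\tau_1,\ldots,\tau_k\}$ with one copy of $v_k$ removed.

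For $x\in\UU$, let $\sigma^x$ be the stamp rule $(\sigma_2,\ldots,\sigma_n)$ with $u_1=x$. We claim that $\sigma^x\preceq\rho$. Fix $k$ and $u$, and let $c_\sigma(s)$ and $c_\tau(s)$ count the entries greater than $s$ among the first $k$. We need
\[
c_\sigma(s)-\mathbf 1\{a>s\}\le c_\tau(s)-\mathbf 1\{v_k>s\}.
\]
This follows from $\sigma\preceq\tau$ unless $a\le s<v_k$. In that case none of $\tau_1,\ldots,\tau_k$ lies in $[a,s]$, while $\sigma_1$ does. Hence $c_\tau(s)=c_\tau(a-1)\ge c_\sigma(a-1)\ge c_\sigma(s)+1$, which proves the claim. (For $a=0$, both counts at $a-1$ equal $k$.)

\emph{The construction.} Write points as $(x,y)\in\UU\times\UU^{n-1}$, and let $A_x=\{y:(x,y)\in A\}$. Define
\begin{align*}
B&=\{(x,y):y\in\Phi_{\sigma^x,\rho}(A_x)\},\\
C&=\{(x,y):x>1-|B^y|\},\qquad\text{where }B^y=\{x:(x,y)\in B\}.
\end{align*}
Obtain $\Phi(A)$ from $C$ by applying $\Pi_b$ for each swap position $b$, \emph{largest $b$ first}.

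The set $B$ is Borel by the inductive hypothesis, with $x$ as a parameter, and $C$ is Borel by Fubini's theorem. An additional parameter is carried along in the same way, since $(a,\tau)$ takes countably many values. The set $B$ is increasing in $y$, so $|B^y|$ is nondecreasing in $y$ and $C$ is increasing. By Lemma~\ref{lem:polar}(ii), $\Phi(A)$ is increasing. Each step preserves inclusion and Lebesgue measure, which proves (a).

\emph{Proof of (b).} We have
\begin{equation}\label{eq:chain}
P_\sigma(A)\le P_{(a,\rho)}(B)\le P_{(a,\rho)}(C)\le P_{(v_n,\rho)}(C).
\end{equation}
The first inequality is the inductive hypothesis, integrated against $g_a(x)\,dx$. The second holds because $g_a$ is nondecreasing, so an upper interval has the largest $g_a$-mass among sets of a given length. The third holds because $v_n\ge a$ and $C$ is increasing.

Put $\eta^{(k)}=(v_k,\rho_2,\ldots,\rho_k,\tau_{k+1},\ldots,\tau_n)$, so that $\eta^{(n)}=(v_n,\rho)$ and $\eta^{(1)}=\tau$. If $b$ is not a swap position, then $\eta^{(b-1)}=\eta^{(b)}$. If it is, then $\eta^{(b-1)}$ is $\eta^{(b)}$ with entries $1$ and $b$ interchanged, and the larger entry $v_{b-1}$ moves to position $1$. Repeated use of Lemma~\ref{lem:polar}(i) gives $P_{(v_n,\rho)}(C)\le P_\tau(\Phi(A))$.

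\emph{Proof of (c).} For $n=1$, the set $A\times\UU$ is empty or all of $\UU$, and the construction leaves it unchanged. Let $n\ge2$. The entries $\rho_2,\ldots,\rho_{n-1}$ and the swap positions below $n$ are the same for $(\sigma,\tau)$ as for $(\sigma^-,\tau^-)$. Let $B^-$ and $C^-$ be the sets constructed from $A$ for the shorter pair. By the inductive hypothesis, the construction for $A\times\UU$ gives $B=B^-\times\UU$, and hence $C=C^-\times\UU$. If $n$ is a swap position, $\Pi_n$ is applied first, and it leaves $C$ unchanged by Lemma~\ref{lem:polar}(iii). The remaining polarizations do not involve coordinate $n$. This proves (c).

\emph{Proof of (d).} If $\sigma$ is constant, the map $\Phi_{\sigma^x,\rho}$ does not depend on $x$. If $A$ is increasing, each $A_x$ is increasing and $A_x$ grows with $x$. By (a), $B$ is then increasing in $x$ too, so $B$ and $C$ differ by a null set. The second inequality in \eqref{eq:chain} is thus an equality for any densities. The first holds by the inductive hypothesis for (d), and all other steps use only \eqref{eq:tp2}. \qed

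\section{Proof of Theorem~\ref{thm:compare}}\label{app:compare}

\emph{Sufficiency.} Apply Lemma~\ref{lem:uniform}, and fix $\omega$ and the seed used by $(S,T)$. A \emph{dummy} is an independent uniform variable generated by the DM. We give it stamp $0$, which is consistent with every $\nu\ge0$.

Let $d_t=N_{S'}(0,t)$. By \eqref{eq:profile}, neither scheme delivers more than $d_t$ measurements in slot $t$. For each scheme, form a list with $2d_t$ positions for slot $t$. In the list for $S'$, the measurements of slot $t$ occupy the first of these positions. In the list for $S$, they start after the first $d_t$ positions. All unoccupied positions hold dummies. Put $n_t=2(d_1+\cdots+d_t)$.

The stamps in the list for $S'$ form a constant rule $\tau$, and those in the list for $S$ form a stamp rule $\sigma$. Their first $n_t$ entries, as rules, are determined by $\omega^t$ and the seed. By Assumption~\ref{as:blind}, the first $n_t$ values in the two lists have laws $P_\tau$ and $P_\sigma$ for the admissible family associated with $\nu$.

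We check that $\sigma\preceq\tau$ by counting stamps greater than $s\ge0$. A prefix ending in the first half of slot $t$ contains $N_S(s,t-1)$ of them for $\sigma$, and at least $N_{S'}(s,t-1)$ for $\tau$. A prefix ending in the second half contains at most $N_S(s,t)$ for $\sigma$, and exactly $N_{S'}(s,t)$ for $\tau$. In both cases \eqref{eq:profile} applies.

The event $\{T\le t\}$ is a set $A_t\subset\UU^{n_t}$, and $A_t\times\UU^{n_{t+1}-n_t}\subset A_{t+1}$. Let $A'_t=\Phi(A_t)$, using the first $n_t$ entries of $\sigma$ and $\tau$. This set is determined by $\omega^t$ and the seed, in a Borel way. By Lemma~\ref{lem:transfer}(a) and (c),
\[
A'_t\times\UU^{n_{t+1}-n_t}\subset A'_{t+1}.
\]
Let $T'$ be the first $t$ at which the first $n_t$ values in the list for $S'$ lie in $A'_t$. Then $T'$ is a stopping rule for $S'$, and $\{T'\le t\}$ corresponds exactly to $A'_t$. Parts (a) and (b) of Lemma~\ref{lem:transfer}, averaged over the seed, give \eqref{eq:null} and \eqref{eq:alt}.

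\emph{Necessity.} Suppose that $S'$ dominates $S$, but that $n=N_S(s,t)>N_{S'}(s,t)=n'$ for some $\omega,s,t$. For $\alpha\in(0,1)$, take the most powerful size-$\alpha$ test of $f_0$ against $f_1$ based on those $n$ measurements. Let $T=t$ if the history is $\omega^t$ and this test rejects, and let $T=\infty$ otherwise.

Given $\omega$, the event $\{T'\le t\}$ is a size-$\alpha$ test of $\nu=\infty$ against $\nu=s$ with at least the same power. Only $n'$ of the measurements it uses have different laws under these hypotheses. So $n'$ observations and $n$ observations have the same optimal power at every $\alpha$. The optimal power curve determines the null law of the likelihood ratio, since its slope at almost every $\alpha$ is the $(1-\alpha)$-quantile of that law. Taking the null mean of the square root of the likelihood ratio gives $\beta^{n'}=\beta^n$, where $\beta=\int\sqrt{f_0f_1}\in(0,1)$. This is a contradiction. \qed

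\section{Proof of Proposition~\ref{prop:lorden}}\label{app:lorden}

Use the construction of Appendix~\ref{app:compare}. The likelihood ratio of a measurement is $g(U)$, so the sets $A_t$ are increasing. The rule $\sigma$ is constant because $S$ is fixed.

Fix $\omega^\nu$, and let $m$ be the number of measurements with stamp at most $\nu$. Let $\varphi(u)$ and $\varphi'(u)$ be the conditional means of $(T-\nu)^+$ and $(T'-\nu)^+$ when these measurements have transformed values $u\in\UU^m$. Both functions are nonincreasing. The essential supremum of each is therefore the limit, as $\epsilon\downarrow0$, of its average over $(0,\epsilon)^m$.

Take $g_s=\epsilon^{-1}\mathbf 1_{(0,\epsilon)}$ for $s\le\nu$ and $g_s=g$ for $s>\nu$. This family is ordered, so Lemma~\ref{lem:transfer}(d) gives $P_\tau(A'_t)\ge P_\sigma(A_t)$ for every $t$, path and seed. In this inequality the dummies are uniform on $(0,\epsilon)$. Restoring their true law leaves the right side unchanged, since $T$ ignores them. It cannot decrease the left side, since $A'_t$ is increasing.

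Sum the complementary probabilities over $t\ge\nu$, and average over the seed and the rest of the path. This shows that the average of $\varphi'$ over $(0,\epsilon)^m$ is at most that of $\varphi$. Hence $\esssup\varphi'\le\esssup\varphi$. Finally, conditioning on the original measurements in place of their transforms leaves the essential supremum for $T$ unchanged, because $T$ uses only likelihood ratios. For $T'$ it averages $\varphi'$ over the variables $V$ of Lemma~\ref{lem:uniform}, which cannot increase the essential supremum. \qed

\section{Proof of Proposition~\ref{prop:overtake}}\label{app:overtake}

Fix $s$, and write $M(u)=M_s(u)$. Call a slot $u>s$ \emph{useful} if it delivers a packet with stamp greater than $s$, and let $w(u)$ be the weight of that packet. Call the slot \emph{wasted} if it delivers a packet with stamp at most $s$. In a wasted slot $s^*<s$, so $s$ is not closed. Hence
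\begin{equation}\label{eq:waste}
M(u)\cdot\#\{\text{wasted slots in }(s,u]\}\le h\qquad\text{for every wasted slot }u .
\end{equation}
Define $G(u)=\prod(1-w(v)/h)^{-1}$, the product being over useful slots $v\le u$. Then $G$ is nondecreasing and $G(s)=1$.

\emph{Step 1: useful slots.} We show by induction that every useful slot $u$ satisfies
\begin{equation}\label{eq:useful}
M(u)\le w(u)G(u)=h\{G(u)-G(u-1)\}.
\end{equation}
The equality follows from the definition of $G$. The inequality is clear if $w(u)=M(u)$, so suppose $w(u)<M(u)$. Then $s^*>s$, the index $s^*$ is closed, and $w(u)=M_{s^*}(u)$. Some queued packet of weight $M(u)$ has its stamp in $(s,s^*]$. It has been in the queue throughout slots $s^*+1,\ldots,u$, so $M(v)\ge M(u)$ for all these slots $v$.

We count the deliveries in slots $s^*+1,\ldots,u-1$. At most $h/M(u)$ of these slots are wasted, by \eqref{eq:waste} applied to the last wasted one. At most $h\{G(u-1)-1\}/M(u)$ are useful, by summing \eqref{eq:useful} over them. Hence $B_{s^*}(u)\le hG(u-1)/M(u)$. Since $s^*$ is closed,
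\[
h-w(u)<B_{s^*}(u)\,w(u)\le\frac{hG(u-1)\,w(u)}{M(u)} .
\]
This rearranges to $M(u)<w(u)G(u)$ and completes the induction.

\emph{Step 2: prices.} Fix $t$, and put $\pi(u)=\min_{u\le v\le t}M(v)$ for $s<u\le t$. This function is nondecreasing. Suppose the oracle delivers, in slot $u\le t$, a packet with stamp greater than $s$ and weight $w$. If the policy has not delivered this packet by slot $t$, it is in the policy's queue throughout $[u,t]$, so $w\le\pi(u)$. If the policy delivers it in slot $d\le t$, we claim that
\[
w\le\pi(u)+(w-\pi(d))^+ .
\]
Equivalently, $\pi(u)\ge\min\{w,\pi(d)\}$. For $d\le u$ this holds because $\pi$ is nondecreasing. For $d>u$ it holds because the packet is in the policy's queue throughout $[u,d]$.

The oracle uses each up slot and each packet at most once. Summing over its packets gives
\begin{equation}\label{eq:dual}
W^*(s,t)\le\sum_{u\text{ up}}\pi(u)+\sum_{d\text{ useful}}(w(d)-\pi(d))^+
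=\sum_{u\text{ useful}}\max\{\pi(u),w(u)\}+\sum_{u\text{ wasted}}\pi(u),
\end{equation}
with all sums over $(s,t]$. The equality uses the fact that an up slot without a delivery has an empty queue, so that $\pi(u)=0$.

\emph{Step 3: summation.} In a useful slot, $\max\{\pi(u),w(u)\}\le M(u)$. By \eqref{eq:useful}, the first sum on the right of \eqref{eq:dual} is at most $h\{G(t)-1\}$. If $u_0$ is the last wasted slot in $(s,t]$, every term of the second sum is at most $M(u_0)$. By \eqref{eq:waste}, that sum is at most $h$. Thus $W^*(s,t)\le hG(t)$. Finally, $-\log(1-w/h)\le w/(h-w)$ gives $\log G(t)\le W(s,t)/(h-\wmax)$. \qed

\section{Proof of Proposition~\ref{prop:probe}}\label{app:probe}

Fix $\omega$ and $\nu$, and condition throughout on $\mathcal F_\nu$. A sensor is \emph{ready} in an epoch if it has at least $m+k$ post-change packets queued at the start of the epoch. Its whole batch is then post-change. An epoch is \emph{active} if some sensor is ready. Active epochs start after slot $\nu+1$.

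An active epoch is \emph{faulty} if the batch of a ready sensor does not pass, or if a batch whose probes are all pre-change passes. This is defined by the values of the probes, whether or not the epoch is completed. Let $\beta=\max_i\int\sqrt{f_{0,i}f_{1,i}}<1$. The probes are undelivered when the epoch starts. By the Chernoff bound, the epoch is faulty with probability at most $\delta=L\beta^k$, given everything received earlier.

In an active epoch that is not faulty, every passing batch has a post-change probe, so its other $m$ packets are post-change. If completed, such an epoch delivers $m$ post-change packets whose weight is at least that of every ready sensor.

Fix $t>\nu$. Let $K(t)$ and $F(t)$ count the active and the faulty epochs that start by slot $t$. For $z\in(0,\wmax)$, call a packet \emph{relevant} if it is post-change and has weight greater than $z$. Let $n_z$ and $n_z^*$ be the numbers of relevant packets delivered by slot $t$ by the policy and by the oracle.

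Consider the last epoch starting by slot $t$ in which no sensor of weight greater than $z$ is ready. It exists, because the epoch containing slot $\nu+1$ qualifies. Let $b$ be its first slot, and let $j$ be the number of epochs strictly between it and the epoch containing $t$. Split $n_z=n'+n''$, where $n'$ counts deliveries before slot $b$.

At most $n'+L(m+k)$ relevant packets are generated before slot $b$, and there are at most $(j+2)(m+Lk)$ up slots in $[b,t]$. The sum of these two numbers bounds $n_z^*$. Each of the $j$ intermediate epochs is faulty or delivers at least $m$ relevant packets, so $j\le F(t)+n''/m$. Therefore
\[
n_z^*\le(1+Lk/m)\,n_z+(m+Lk)\{L+2+F(t)\}.
\]
Integrating over $z\in(0,\wmax)$ gives
\begin{equation}\label{eq:probe}
W^*(\nu,t)\le(1+Lk/m)\,W(\nu,t)+\wmax(m+Lk)\{L+2+F(t)\},
\end{equation}
which is trivially true for $t\le\nu$ as well.

Now take $t=T_h\wedge n$. Whether an epoch is active and starts by this time is decided before its probes are sent. Hence $\EE_\nu[F]\le\delta\,\EE_\nu[K]$. Also $K\le F+1+W/(m\wmin)$, since only the last epoch can be incomplete. Lemma~\ref{lem:cusum} gives $\EE_\nu[W]\le(1+o(1))h$, uniformly in $\omega$, $\nu$ and the history. Thus
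\[
\EE_\nu[F]\le\frac{\delta}{1-\delta}\Big(1+\frac{\EE_\nu[W]}{m\wmin}\Big)=o(1).
\]
Take expectations in \eqref{eq:probe} and let $n\to\infty$. Since $k/m\to0$ and $m=o(h)$, we obtain $D\le(1+o(1))h$. \qed

\section{Proof of Theorem~\ref{thm:hetero}(c)}\label{app:lower}

Number the sensors $0,\ldots,L-1$, so that sensor $j$ has weight $q^j$. Let $n=\lceil eLh\rceil$, and take the following path of period $H=3Ln$. In the first $Ln$ slots of a period the link is down, and sensors $L-1,L-2,\ldots,0$, in this order, generate $n$ packets each, one per slot. In the other $2Ln$ slots the link is up and nothing is generated.

Take any open-loop policy and any stopping rule with $\EE_\infty[T]\ge\gamma$, and let $D$ be their information delay. Fix $\epsilon\in(0,1)$, and let $t_0$ and $E$ be as in Lemma~\ref{lem:lower}. Put $\nu_j=t_0+(L-1-j)n$. The packets of this period with stamp greater than $\nu_j$ are those of sensors $0,\ldots,j$.

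For $u\le n$, let $W_j(u)$ be the value of $W(\nu_j,\cdot)$ at the $u$th up slot of the period. The value of $W^*(\nu_j,\cdot)$ at that slot is $uq^j$. Let $n_j$ be the first $u\le n$ with $W_j(u)>(1-\epsilon)h$, or $n$ if there is none. Since $W_j(u)$ is nondecreasing in $j$, we have $n_0\ge n_1\ge\cdots\ge n_{L-1}$.

The policy is open-loop, so the $n_j$ are functions of the seed. Their joint law given $E$ is the same under $\PP_\infty$ and under every $\PP_{\nu_j}$, because $\nu_j\ge t_0$. If $T$ precedes the $n_j$th up slot, then $T\le t_0+H$ and $W(\nu_j,T)\le(1-\epsilon)h$. By Lemma~\ref{lem:lower}, this has probability $o(1)$ under $\PP_{\nu_j}(\cdot\mid E)$. As $E\in\mathcal F_{\nu_j}$ and $n=O(h)$,
\begin{equation}\label{eq:each}
q^j\,\EE_\infty[n_j\mid E]\le D+o(h),\qquad 0\le j<L .
\end{equation}

Put $\lambda=e\log q/(q-1)$, which is at most $e$. We claim that for every value of the seed,
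\begin{equation}\label{eq:lagrange}
\sum_{j=0}^{L-1}q^jn_j+\frac{n_0}{q-1}\ \ge\ \lambda L(1-\epsilon)h .
\end{equation}
If $n_0=n$, this follows from $n\ge eLh$. Otherwise $W_j(n_j)>(1-\epsilon)h$ for every $j$, and it suffices to show that the left side is at least $\lambda\sum_jW_j(n_j)$.

We compare the two quantities slot by slot. For $1\le u\le n_0$, the set $\{j:n_j\ge u\}$ has the form $\{0,\ldots,J\}$. The $u$th up slot contributes
\[
\sum_{j=0}^Jq^j+\frac1{q-1}=\frac{q^{J+1}}{q-1}
\]
to the left side of \eqref{eq:lagrange}. It contributes to $\sum_jW_j(n_j)$ only if it delivers a packet generated in this period by a sensor $i\le J$. That packet is counted for $j=i,\ldots,J$. With $d=J+1-i$, its contribution is
\[
d\,q^i=q^{J+1}\,d\,q^{-d}\le\frac{q^{J+1}}{e\log q}=\frac1\lambda\cdot\frac{q^{J+1}}{q-1}.
\]
Summing over $u$ proves \eqref{eq:lagrange}.

Take expectations in \eqref{eq:lagrange} given $E$, and apply \eqref{eq:each}. This yields
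\[
\Big(L+\frac1{q-1}\Big)\{D+o(h)\}\ge\frac{e\log q}{q-1}\,L(1-\epsilon)h .
\]
The error term does not depend on the policy or the stopping rule, and $\epsilon$ is arbitrary. The bound in Theorem~\ref{thm:hetero}(c) follows. \qed

\end{document}
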